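# Convergence or Collapse: The Vectorial Kernel Orthogonal Greedy Algorithm Outside the Native Space

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the vectorial kernel orthogonal greedy algorithm (VKOGA, or f/P-Greedy) for Matérn kernels of any smoothness $\nu>0$ on compact domains in $\mathbb R^d$, applied to targets that need not lie in the native space $H^{\nu+d/2}$. Wirtz and Haasdonk observed that the selected centers then tend to cluster, and suggested using this as an indicator of an unsuitable kernel. We show that the effect is governed by the Hölder exponent $\nu$. Call a point singular if near it the target is not the sum of a native space function and a $C^\alpha$ function with $\alpha>\nu$. For bounded targets without singular points on the boundary we prove a dichotomy: either the algorithm attains every uniform tolerance, or its centers converge to the singular set. On $C^\alpha$ with $\nu<\alpha<\nu+d/2$ the first case always holds, and the smallest uniform error within $m$ steps has exact worst-case order $m^{-(\alpha-\nu)/d}$. On $C^\nu$ convergence can fail. For targets that are native near the boundary, one nondegenerate cusp of order at most $\nu$ forces the second case.

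**Keywords** greedy approximation, kernel methods, Matérn kernels, escaping the native space, singularity detection, Newton basis

---

Greedy kernel methods build sparse surrogates by adding one center at a time. The f/P-Greedy rule of Müller [9] and its vectorial version, the VKOGA of Wirtz and Haasdonk [17], choose the center with the largest *gain*, the squared quotient of residual and power function. For a target in the native space $\mathcal H$ this is the best possible single step. The convergence theory assumes such a target. It gives the rate $m^{-1/2}$, in the native norm for summable kernel expansions [17] and for the smallest uniform error on all of $\mathcal H$ [12, 16].

In applications this assumption can rarely be checked. Wirtz and Haasdonk describe what may happen without it [17, §4.1], see also [9, §6.1]: near a cluster of centers the power function decays faster than the residual, which attracts further centers. They propose to use this effect for detecting that the target is not in $\mathcal H$, and then to change the kernel. This raises three questions. For which targets does the algorithm fail? Is clustering the only way to fail? And do the clusters mark real features of the target, or can they be artifacts of unstable interpolation?

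We address these questions for Matérn kernels with $\mathcal H=H^s(\mathbb R^d)$, for any real $s>d/2$ and any input and output dimensions. Put $\nu=s-d/2$.

- **Convergence extends $d/2$ orders of smoothness beyond the native space.** On $C^\alpha$, $\nu<\alpha<s$, the smallest uniform error within $m$ steps has exact worst-case order $m^{-(\alpha-\nu)/d}$. Convergence can fail on $C^\nu$ (Theorems 1 and 5).
- **Collapse onto the singular set is the only way to fail.** Let $S$ be the set of points near which a bounded target is not in $\mathcal H+C^\alpha$ for any $\alpha>\nu$, and suppose that $S$ avoids the boundary. Then every run either attains every uniform tolerance, or places all but finitely many centers in each neighborhood of $S$ (Theorem 3). This is our main result.
- **Collapse does occur.** For targets that are native near the boundary, a single nondegenerate cusp of order at most $\nu$ forces it (Theorem 4). For such targets, if $d=1$ or $\nu\le1$, gains tending to zero imply Hölder continuity of every order below $\nu$ (Theorem 6).

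Thus the indicator proposed in [17] is sound and also locates singularities. However, it responds to the Hölder threshold $\nu$, and not to membership in $\mathcal H$.

Error bounds outside the native space are known for quasi-uniform centers [3, 10]. They carry over to greedy algorithms that are modified to enforce quasi-uniformity [15], with constants that blow up as the modification is removed. To our knowledge there is no such result for the unmodified f/P-Greedy rule. Norms or errors of local interpolants on prescribed points are used to detect singularities in [1, 7].

The value $s-d/2$ is familiar as the regularity of the Gaussian process with covariance $K$. Karvonen et al. [6] showed that, on quasi-uniform points, the maximum likelihood scale estimate changes from decay to growth at this value of Sobolev smoothness. The square of that estimate is the mean gain.

Our difficulty is that nothing is known about the geometry of the centers. They may coalesce or line up along curves, so fill distances and Lebesgue constants are of no use. We replace them by a commutator identity for the Newton coefficients and a local energy estimate valid for arbitrary point sets. Cutoff arguments of this kind give decay of Lagrange functions on dense point sets [5], and our iterations are borrowed from elliptic regularity theory [4].

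Section 1 fixes the setting and Section 2 proves convergence. Section 3 establishes the dichotomy, and Section 4 shows that the threshold and the rate are sharp. Section 5 lists what remains open.

## 1 Preliminaries

### 1.1 Matérn kernels and smoothness classes

Throughout, $\Omega\subset\mathbb R^d$ is compact with nonempty interior, $s>d/2$ and $\nu=s-d/2$. Let $K(x,y)=\Phi(x-y)$, where $\hat\Phi$ is a multiple of $(1+|\xi|^2)^{-s}$ and $\Phi(0)=1$. Other length scales are obtained by dilation. The native space is $\mathcal H=H^s(\mathbb R^d)$ with
$$\langle u,v\rangle=\int u\,Av,\qquad A=\kappa(1-\Delta)^s,\qquad A\Phi=\delta_0,$$
for a constant $\kappa>0$, see [14].

We write $\|\cdot\|$ for the norms of $\mathcal H$ and $\mathcal H^q$, and $\|\cdot\|_t$ for that of $H^t(\mathbb R^d)$. Further, $\|\cdot\|_\Omega$ is the $L^2(\Omega)$ norm and $\|\cdot\|_\infty$ the supremum over $\Omega$. Values in $\mathbb R^q$ are measured in the Euclidean norm, and scalar estimates are applied componentwise. The letters $c,C$ denote positive constants that may change from line to line.

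The function $\Phi$ is real analytic away from $0$ and decays exponentially with all derivatives. Away from $0$, the convolution kernel of $A$ is a function bounded by $C|x|^{-d-2s}$, and it vanishes if $s\in\mathbb N$. Hence, if the supports of $u,v\in\mathcal H$ have distance at least $\delta$,
$$|\langle u,v\rangle|\le C\delta^{-2s}\|u\|_0\|v\|_0,\qquad\text{and }\langle u,v\rangle=0\text{ if }s\in\mathbb N.\tag{1}$$
For finite $X\subset\Omega$ let $\mathcal H^X=\operatorname{span}\{K(x,\cdot)\mid x\in X\}$. The reproducing property gives
$$\langle u,v\rangle=0\qquad\text{if }u|_X=0\text{ and }v\in\mathcal H^X.\tag{2}$$

Let $C^\alpha=B^\alpha_{\infty,\infty}(\mathbb R^d)$ be the Hölder–Zygmund space. For vectorial $h$ put $\|h\|_{C^\alpha}=\sup_{|e|=1}\|e\cdot h\|_{C^\alpha}$. We use the following standard facts [8, 13]. One has $\mathcal H\subset C^\nu$, and $A:C^\alpha\to C^{\alpha-2s}$ is an isomorphism. Fix an integer $\bar s>2s+d$ and a compactly supported orthogonal wavelet basis $(w_\lambda)$ of class $C^{\bar s}$, normalized in $L^\infty$, with levels $j(\lambda)\ge0$. For $u=\sum a_\lambda w_\lambda$ and $|\alpha|\le 2s$,
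$$\|u\|_{C^\alpha}\asymp\sup_\lambda2^{\alpha j(\lambda)}|a_\lambda|,\qquad \|u\|^2\asymp\sum_\lambda2^{2\nu j(\lambda)}|a_\lambda|^2.\tag{3}$$

**Definition 1 (Singular set)** A function $f:\Omega\to\mathbb R^q$ is *subcritical* on $V\subset\Omega$ if $f=g+h$ on $V$ with $g\in\mathcal H^q$ and $h\in (C^\alpha)^q$ for some $\alpha>\nu$. The *singular set* $S(f)$ consists of the points that have no neighborhood in $\Omega$ on which $f$ is subcritical.

The set $S(f)$ is compact. By a partition of unity, $f$ is subcritical on every compact subset of $\Omega\setminus S(f)$. We may always assume $\alpha<s$, and then write
$$\theta:=\frac{2(s-\alpha)}d=1-\frac{2(\alpha-\nu)}d\in(0,1).$$

### 1.2 The algorithm

Let $f:\Omega\to\mathbb R^q$ be bounded and let $I_Xf\in(\mathcal H^X)^q$ be its interpolant on $X$. The power function, the gain function and its supremum are
$$P_X(x)=\sup\{u(x)\mid\|u\|\le1,\ u|_X=0\}\le1,$$
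$$G_{X,f}(x)=\frac{|f(x)-I_Xf(x)|^2}{P_X(x)^2},\qquad G^*(X)=\sup_{x\in\Omega\setminus X}G_{X,f}(x).$$
The supremum need not be attained [15], and for rough $f$ it may be infinite. We therefore use the following form of the algorithm.

> **Algorithm 1 (VKOGA)** Fix $\gamma\in(0,1]$ and let $X_0=\emptyset$, $f^0=0$. For $m\ge1$ choose $x_m\in\Omega\setminus X_{m-1}$ such that $G_m:=G_{X_{m-1},f}(x_m)$ satisfies
> $$G_m\ge\gamma\,G^*(X_{m-1})\ \text{ if }G^*(X_{m-1})<\infty,\qquad G_m\ge1+\|f-f^{m-1}\|_\infty^2\ \text{ otherwise.}$$
> Set $X_m=X_{m-1}\cup\{x_m\}$ and $f^m=I_{X_m}f$. If $G^*(X_{m-1})=0$, stop, and put $G_i=0$, $f^i=f^{m-1}$ for $i\ge m$.

Any sequence of admissible choices is called a *run*. Runs always exist for $\gamma<1$, and $\gamma=1$ is the rule of [17]. Every run satisfies
$$\|f-f^{m-1}\|_\infty^2\le G_m/\gamma,\qquad G_m\ge\gamma\min\{1,G^*(X_{m-1})\}.\tag{4}$$

The Newton basis $N_i\in\mathcal H^{X_i}$ [11] is orthonormal, $N_i$ vanishes on $X_{i-1}$, and
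$$\langle v,N_i\rangle=v(x_i)/P_{X_{i-1}}(x_i)\qquad\text{whenever }v|_{X_{i-1}}=0.\tag{5}$$
On a finite set $f$ agrees with an element of $\mathcal H^q$. So, for arbitrary $f$,
$$f^m=\sum_{i\le m}c_iN_i,\qquad c_i=\frac{(f-f^{i-1})(x_i)}{P_{X_{i-1}}(x_i)},\qquad |c_i|^2=G_i.\tag{6}$$

## 2 Convergence beyond the native space

By (4) and (6), $f$ is the restriction of an element of $\mathcal H^q$ if and only if $\sum G_m<\infty$. Attaining every tolerance only requires $\inf G_m=0$. The following lemma exploits this gap.

**Lemma 1 (Norm of $n$ samples)** *Let $f=g+h$ on $V\subset\Omega$, with $\|g\|+\|h\|_{C^\alpha}\le R$ and $\nu<\alpha<s$. For every set $X\subset V$ of at most $n$ points, $n\ge1$, there is $u\in\mathcal H^q$ with $u=f$ on $X$ and $\|u\|^2\le CR^2n^\theta$.*

*Proof.* The wavelet series of $h$ converges uniformly. Let $\tilde h$ be the subseries of those wavelets whose support meets $X$, so that $\tilde h=h$ on $X$. At level $j$ it has at most $C\min\{n,2^{jd}\}$ terms. Since $0<2(\alpha-\nu)<d$, (3) gives
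$$\|\tilde h\|^2\le CR^2\sum_{j\ge0}\min\{n,2^{jd}\}\,2^{-2j(\alpha-\nu)}\le CR^2n^\theta.$$
Take $u=g+\tilde h$. □

**Theorem 1 (Convergence)** *Let $f=g+h$ on $\Omega$, with $\|g\|+\|h\|_{C^\alpha}\le R$ and $\nu<\alpha<s$. Then every run satisfies*
$$\min_{0\le i<m}\|f-f^i\|_\infty^2\le\frac1m\sum_{i=0}^{m-1}\|f-f^i\|_\infty^2\le\frac1{\gamma m}\sum_{i=1}^mG_i\le\frac C\gamma R^2\,m^{-2(\alpha-\nu)/d},$$
*where $C$ depends only on $\Omega,s,\alpha$.*

*Proof.* The interpolant has minimal norm, so $\sum_{i\le m}G_i=\|f^m\|^2\le CR^2m^\theta$ by (6) and Lemma 1. Now use (4). □

## 3 Localization of the centers

We now allow $f$ to be arbitrarily rough on part of $\Omega$. The task is to show that this part cannot keep producing large gains elsewhere.

For a closed set $E$ let $E_\delta$ be its closed $\delta$-neighborhood. A *$\delta$-cutoff*, $0<\delta\le1$, is a smooth $[0,1]$-valued function whose derivatives of order $j$ are bounded by $C_j\delta^{-j}$. All cutoffs below are mollified indicator functions. The letter $D$ denotes quantities of the form $C\delta^{-a}\ge1$, where $a$ depends only on $d$ and $s$. If $\chi$ is a $\delta$-cutoff and $\chi$ or $1-\chi$ is supported in $\Omega$, then $\|\chi u\|\le D\|u\|$.

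### 3.1 Local estimates for arbitrary point sets

**Lemma 2 (Newton basis in $L^2$)** *For any sequence of distinct centers in $\Omega$ we have $\sum_i\|N_i\|_0^2\le C(\Omega,s)$.*

*Proof.* Let $\eta\in C_c^\infty(\mathbb R^d)$ equal $1$ on $\Omega$. By (2), $N_i(x)=\langle\eta K(x,\cdot),N_i\rangle$. Bessel's inequality gives $\sum_iN_i(x)^2\le\|\eta K(x,\cdot)\|^2$. The right side is bounded and decays exponentially in $x$. Integrate over $\mathbb R^d$. □

For a cutoff $\chi$ define the antisymmetric form
$$[u,v]_\chi:=\langle\chi u,v\rangle-\langle u,\chi v\rangle.$$

**Lemma 3 (Commutator)** *Let $\chi,\zeta$ be $\delta$-cutoffs. Assume that $\zeta$ and one of $\chi$, $1-\chi$ are supported in $\Omega$, and that $\zeta=1$ within distance $\delta$ of $T:=\operatorname{supp}\chi\cap\operatorname{supp}(1-\chi)$. Then for $u,v\in\mathcal H$*
$$|[u,v]_\chi|\le D\|\zeta u\|_{s-1/2}\|\zeta v\|_{s-1/2}+D\big(\|u\|_\Omega\|v\|_0+\|u\|_0\|v\|_\Omega\big).$$
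*For $s\in\mathbb N$ the second term can be omitted.*

*Proof.* Split
$$[u,v]_\chi=[\zeta u,\zeta v]_\chi+[(1-\zeta)u,v]_\chi+[\zeta u,(1-\zeta)v]_\chi.$$
Let $\eta\in\{\chi,1-\chi\}$ be supported in $\Omega$ and put $\varrho(\xi)=(1+|\xi|^2)^{1/2}$. Up to a constant factor, the form $[\cdot,\cdot]_\chi$ has the Fourier kernel $\hat\eta(\xi-\xi')(\varrho(\xi)^{2s}-\varrho(\xi')^{2s})$. The mean value theorem and Peetre's inequality give
$$|\varrho(\xi)^{2s}-\varrho(\xi')^{2s}|\le C\varrho(\xi-\xi')^{s+1/2}\varrho(\xi)^{s-1/2}\varrho(\xi')^{s-1/2}.$$
As $\int|\hat\eta|\varrho^{s+1/2}\le D$, Young's inequality bounds the first summand as claimed.

For the other two, use
$$[w,v]_\chi=\langle\chi w,(1-\chi)v\rangle-\langle(1-\chi)w,\chi v\rangle.$$
Every segment from $\operatorname{supp}\chi$ to $\operatorname{supp}(1-\chi)$ meets $T$. So if $w$ vanishes within distance $\delta$ of $T$, the two factors in each scalar product have supports at distance at least $\delta$. One of the two is supported in $\Omega$. Apply (1). □

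The next lemma bounds the local native norm of a kernel expansion by an $L^2$ norm. Its constants do not depend on the number or position of the centers.

**Lemma 4 (Local energy estimate)** *Let $E$ be closed, $Y\subset\Omega$ finite and $v\in\mathcal H^Y$. Let $u\in\mathcal H$ agree with $v$ on $Y\cap E_\delta$, and let $\zeta$ be a $\delta$-cutoff supported in $E\cap\Omega$.*

*(a) If $E_\delta\subset\Omega$, then $\|\zeta v\|\le D(\|u\|+\|v\|_0)$. For $s\in\mathbb N$ one may replace $\|v\|_0$ by $\|v\|_\Omega$.*

*(b) If $\mathbb R^d\setminus E\subset\Omega$, then $\|\zeta v\|+\|v\|_0\le D(\|u\|+\|v\|_\Omega)$.*

*Proof.* Put $w=v-u$, $e=\operatorname{dist}(\cdot,E)$, $a_j=(1-2^{-j})\delta$ and $\varepsilon_j=(a_{j+1}-a_j)/5$ for $j\ge0$. Choose $\varepsilon_j$-cutoffs as follows:

- $\chi_j=1$ for $e\le a_j+2\varepsilon_j$, and $\chi_j=0$ for $e\ge a_j+3\varepsilon_j$;
- $\zeta_j=1$ for $a_j+\varepsilon_j\le e\le a_j+4\varepsilon_j$, with support in $\{a_j<e<a_{j+1}\}$.

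In both cases (a) and (b), Lemma 3 applies to $(\chi_j,\zeta_j)$. Write $y_j=\|\chi_jw\|$, and let $D_j$ denote quantities $C(2^j/\delta)^a$.

The function $\chi_j^2w$ vanishes on $Y$, so $\langle v,\chi_j^2w\rangle=0$ by (2). Therefore
$$y_j^2=[w,\chi_jw]_{\chi_j}-\langle u,\chi_j^2w\rangle\le D_j\big(\|u\|+\|\zeta_jw\|_{s-1/2}\big)y_j+D_j\|w\|_\Omega\|w\|_0,$$
where the last term is absent for $s\in\mathbb N$. Set $B=\|u\|+(\|w\|_\Omega\|w\|_0)^{1/2}$, or $B=\|u\|+\|w\|_\Omega$ if $s\in\mathbb N$. Since $\zeta_j=\zeta_j\chi_{j+1}$, interpolation between $L^2$ and $H^s$ yields
$$\|\zeta_jw\|_{s-1/2}\le D_j\,y_{j+1}^{1-1/(2s)}\|w\|_\Omega^{1/(2s)}.$$
By Young's inequality, for every $\epsilon>0$,
$$y_j\le\epsilon\,y_{j+1}+C_\epsilon(2^j/\delta)^aB,$$
with $a$ independent of $\epsilon$. Enlarging $a$, we also have $y_j\le C(2^j/\delta)^a\|w\|$. Choosing $\epsilon=2^{-a-1}$ and iterating gives $y_0\le DB$.

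As $\zeta v=\zeta\chi_0w+\zeta u$, this proves (a). In case (b) we have $\chi_0=1$ outside $\Omega$, hence
$$\|w\|_0\le\|w\|_\Omega+Cy_0\le D\big(\|u\|+(\|w\|_\Omega\|w\|_0)^{1/2}\big).$$
Absorbing $\|w\|_0$ gives $\|w\|_0\le D(\|u\|+\|w\|_\Omega)$. The same bound for $y_0$ follows, and this proves (b). □

### 3.2 The dichotomy

Suppose that the algorithm is stopped once the gain drops below $\tau$. By Theorem 1, a globally subcritical target needs $\mathcal O(\tau^{-d/(2(\alpha-\nu))})$ centers. We now show that the same bound holds locally, whatever the target does elsewhere and however long the algorithm runs.

**Theorem 2 (Number of centers in a regular region)** *Let $E\subset\mathbb R^d$ be closed and $0<\rho\le1$. Assume either*

*(i) $\mathbb R^d\setminus E\subset\Omega$, or (ii) $s\in\mathbb N$ and $E_\rho\subset\Omega$.*

*Let $f=g+h$ on $\Omega\cap E_\rho$, with $\nu<\alpha<s$ and $\|g\|+\|h\|_{C^\alpha}+\|f\|_\infty\le R$. If a run has $G_1,\dots,G_M\ge\tau>0$, then*
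$$\#\{i\le M\mid x_i\in E\}\le C\,(1+R^2/\tau)^{d/(2(\alpha-\nu))}.$$
*The constant depends only on $\Omega,s,\alpha,\gamma,\rho$. In particular it is independent of $M$ and $q$.*

*Proof.* Put $n(t)=1+\#\{i\le M\mid x_i\in E_t\}$. Fix $0\le t<t'\le\rho$, and let $\delta=(t'-t)/7$ and $e=\operatorname{dist}(\cdot,E)$. Choose $\delta$-cutoffs such that

- $\chi=1$ for $e\le t+3\delta$, and $\chi=0$ for $e\ge t+4\delta$;
- $\zeta=1$ for $t+2\delta\le e\le t+5\delta$, with support in the shell $\Sigma=\{t+\delta\le e\le t+6\delta\}$.

By Lemma 1 there is $u\in\mathcal H^q$ with $u=f$ on $X_M\cap E_{t'}$ and $\|u\|^2\le CR^2n(t')^\theta$.

*Step 1: a local formula for the coefficients.* Let $i\le M$ and $x_i\in E_t$. The function $\chi(u-f^{i-1})$ vanishes on $X_{i-1}$ and equals $f-f^{i-1}$ at $x_i$. By (5) and (6), its scalar product with $N_i$ is $c_i$. Moreover $\chi N_i$ vanishes on $X_{i-1}$, so $\langle f^{i-1},\chi N_i\rangle=0$. Hence
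$$c_i=\langle\chi u,N_i\rangle-[f^{i-1},N_i]_\chi.\tag{7}$$
The first term involves only data near $E$. All other data enter through the commutator.

*Step 2: the commutator is small.* The set $\Sigma_{\delta/2}$ lies in $\Omega$ and does not contain $x_i$. Thus $N_i$ vanishes on $X_i\cap\Sigma_{\delta/2}$, and Lemma 4(a) with comparison function $0$ gives
$$\|\zeta N_i\|\le D\|N_i\|_0.$$
Next apply Lemma 4 to $f^{i-1}$, $u$ and the set $E_{t+6\delta}$, using part (b) in case (i) and part (a) in case (ii). We obtain
$$\|\zeta f^{i-1}\|\le D(\|u\|+\|f^{i-1}\|_\Omega),$$
and in case (i) the same bound for $\|f^{i-1}\|_0$. The selection rule enters only through (4), which gives
$$\|f^{i-1}\|_\Omega\le C(R+G_i^{1/2}).\tag{8}$$
Inserting these bounds into Lemma 3 and (7) yields
$$G_i^{1/2}\le|\langle\chi u,N_i\rangle|+D\|N_i\|_0\big(\|u\|+R+G_i^{1/2}\big).\tag{9}$$

*Step 3: counting.* With the $D$ of (9), Lemma 2 shows that at most $CD^2$ indices have $D\|N_i\|_0>1/2$. For all other $i\le M$ with $x_i\in E_t$, the last term in (9) can be absorbed. Squaring and summing over these indices, Bessel's inequality and Lemma 2 give
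$$\sum G_i\le8\|\chi u\|^2+CD^2(\|u\|+R)^2\le C\delta^{-a}R^2n(t')^\theta.$$
Each summand is at least $\tau$. With $\Lambda=1+R^2/\tau$ we conclude
$$n(t)\le C(t'-t)^{-a}\Lambda\,n(t')^\theta.$$
Apply this along $t_j=(1-2^{-j})\rho$. For every $J$,
$$\log n(0)\le\sum_{j<J}\theta^j\log(C2^{aj}\Lambda)+\theta^J\log(1+M).$$
Letting $J\to\infty$ removes $M$ and gives $n(0)\le C\Lambda^{1/(1-\theta)}$, which is the claim. □

**Theorem 3 (Convergence or collapse)** *Let $f:\Omega\to\mathbb R^q$ be bounded and $S=S(f)\subset\operatorname{int}\Omega$. Every run falls into exactly one of the following cases.*

*(I) $\inf_mG_m=0$. Then $\inf_m\|f-f^m\|_\infty=0$.*

*(II) $\inf_mG_m>0$. Then $S\ne\emptyset$ and $\operatorname{dist}(x_m,S)\to0$. Moreover $\inf_m\|f-f^m\|_\infty>0$, unless $f$ is real analytic on $\operatorname{int}\Omega\setminus(S\cup\{x_1,x_2,\dots\})$.*

*If $s\in\mathbb N$, then for every bounded $f$, without any condition on $S$, $\inf_m G_m>0$ implies $\operatorname{dist}(x_m,S\cup\partial\Omega)\to0$.*

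*Proof.* Case (I) follows from (4). In case (II), Theorem 1 shows $S\neq\emptyset$. For small $\rho$, the set $E=\{x\in\mathbb R^d\mid\operatorname{dist}(x,S)\ge2\rho\}$ satisfies (i), and $f$ is subcritical on $\Omega\cap E_\rho$. By Theorem 2, $E$ contains only finitely many centers. This proves $\operatorname{dist}(x_m,S)\to0$. For the assertion on $s\in\mathbb N$, use (ii) with $E=\{x\in\Omega\mid\operatorname{dist}(x,S\cup\partial\Omega)\ge2\rho\}$.

Suppose now that $\inf_m\|f-f^m\|_\infty=0$ in case (II). No $f^m$ equals $f$, so a subsequence converges uniformly to $f$. Take $E=\{\operatorname{dist}(\cdot,S)\ge2\rho\}$ again, and let $u\in\mathcal H^q$ interpolate $f$ at the finitely many centers in $E_\rho$. By Lemma 4(b) the subsequence is bounded in $L^2(\mathbb R^d)$.

Let $\tilde f$ be a weak limit point, so that $\tilde f=f$ almost everywhere on $\Omega$. Each $Af^m$ is supported in the compact set $Z=S\cup\{x_1,x_2,\dots\}$, and hence so is $A\tilde f$. Thus $\tilde f=\Phi*A\tilde f$ is real analytic outside $Z$. As $f$ is continuous, the claim follows. □

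*Remark 1 (Training sets)* In practice the maximum is taken over a finite set $\Xi\subset\Omega$. Let $\Omega$ be a Lipschitz domain and let $\Xi$ be sufficiently dense, with bounded mesh ratio. The $L^2$ stability of interpolation [2] gives $\|v\|_\Omega\le C\max_\Xi|v|$ for $v\in(\mathcal H^\Xi)^q$. Then (8) still holds. So Theorem 2 remains true, with a constant that depends on $\Xi$ only through the bound on the mesh ratio.

## 4 Sharpness of the threshold

In this section we consider targets that are native near the boundary:
$$f=g+h,\qquad g\in\mathcal H^q,\qquad h\text{ bounded and measurable},\qquad\operatorname{supp}h\subset\operatorname{int}\Omega.\tag{10}$$
We regard $f$ as a function on $\mathbb R^d$ and note that $S(f)\subset\operatorname{supp}h$. Fix a compact neighborhood $\Omega_0\subset\operatorname{int}\Omega$ of $\operatorname{supp}h$.

### 4.1 Testing the residual

Let $\mathcal T$ be the set of functions supported in the closed unit ball whose derivatives up to order $\bar s$ are continuous and bounded by $1$. For $\psi\in\mathcal T$ and $0<\ell\le1$ put
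$$\psi_{z,\ell}=\psi\Big(\frac{\cdot-z}\ell\Big),\qquad\omega_{z,\ell}(x)=\Big(1+\frac{|x-z|}\ell\Big)^{2\nu},\qquad\mu(\psi_{z,\ell})=\int f\,A\psi_{z,\ell}.$$
We have $A\psi_{z,\ell}(z+\ell y)=\kappa\ell^{-2s}(\ell^2-\Delta)^s\psi(y)$. Using the Fourier transform for $|x-z|\le2\ell$, and the kernel of $A$ otherwise, we get
$$\|\psi_{z,\ell}\|\le C\ell^{-\nu},\qquad|A\psi_{z,\ell}(x)|\le C\ell^{-2s}\Big(1+\frac{|x-z|}\ell\Big)^{-d-2s}.\tag{11}$$

**Lemma 5 (Testing)** *Assume (10). Let $X\subset\Omega$ be finite, $r=f-I_Xf$ and $z\in\Omega_0$. If $\|r\|_\infty\le1$ and $|r|\le\Lambda\,\omega_{z,\ell}$ on $\Omega$, then*
$$\Big|\int r\,A\psi_{z,\ell}\Big|\le C(\Lambda\ell^{-2\nu}+\ell^d)\qquad\forall\,\psi\in\mathcal T.$$
*If $\psi_{z,\ell}$ vanishes on $X$, the left side equals $|\mu(\psi_{z,\ell})|$. The constant depends only on $\Omega,\Omega_0,s$ and a bound for $\|g\|+\|h\|_\infty$.*

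*Proof.* By (11), the integral over $\Omega$ is at most $C\Lambda\ell^{d-2s}=C\Lambda\ell^{-2\nu}$. Apply Lemma 4(b) with $v=I_Xf$, $u=g$ and $E=\{\operatorname{dist}(\cdot,\Omega_0)\ge2\delta\}$ for a fixed small $\delta$. It gives $\|I_Xf\|_0\le C$, so $r$ is bounded in $L^2(\mathbb R^d\setminus\Omega)$. By (11), the norm of $A\psi_{z,\ell}$ in that space is at most $C\ell^d$. The last assertion follows from (2). □

For $0<\beta<\nu$ let $k(\beta)=\lceil\beta\rceil-1$, and let $k(\nu)=\lfloor\nu\rfloor$. Call a set *$k$-determining* if no nonzero polynomial of degree at most $k$ vanishes on it.

**Lemma 6 (Power function)** *Let $0<\beta\le\nu$. Let $B_1,\dots,B_n$ be closed balls such that every selection of one point from each is $k(\beta)$-determining. If $X$ meets all sets $z+\ell B_j$, then $P_X\le C\ell^\beta\omega_{z,\ell}$, with $C$ independent of $X,z,\ell$.*

*Proof.* Let $\|u\|\le1$ and $u|_X=0$. Fix $x$, and put $k=k(\beta)$ and $t=1+|x-z|/\ell$. Take a ball of radius $C\ell t$ containing $x$ and all $z+\ell B_j$. Since $\mathcal H\subset C^\nu$, there is a polynomial $p$ of degree at most $k$ with $|u-p|\le C(\ell t)^\beta$ on this ball. This is Taylor's theorem, or Whitney's inequality if $\beta=\nu\in\mathbb N$.

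In particular $|p|\le C(\ell t)^\beta$ at one point of each $z+\ell B_j$. The set of selections is compact, so equivalence of norms on polynomials gives $|p(x)|\le C(\ell t)^\beta t^k$. Finally $\beta+k\le2\nu$. □

### 4.2 Cusps force collapse

**Definition 2 (Nondegenerate cusp)** A target (10) has a *nondegenerate cusp of order* $\beta\in(0,\nu]$ at $z\in\operatorname{int}\Omega$ if
$$h(z+y)=F(y)+o(|y|^\beta)\qquad(y\to0),$$
where $F$ is continuous and positively homogeneous of degree $\beta$, and the support of the distribution $(-\Delta)^sF$ is $k(\beta)$-determining.

**Theorem 4 (Collapse)** *Let $f$ satisfy (10) and have a nondegenerate cusp of order $\beta\le\nu$. Then there is $\tau_0>0$ such that $G^*(X)>\tau_0$ for every finite $X\subset\Omega$. Consequently every run is in case (II) of Theorem 3.*

*Proof.* Let $\sigma=(-\Delta)^sF$, which is homogeneous of degree $\beta-2s$. For smooth $\psi\in\mathcal T$ we claim
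$$\ell^{2\nu-\beta}\mu(\psi_{z,\ell})\to\kappa\,\sigma(\psi)\qquad(\ell\to0).\tag{12}$$
The contribution of $h$ is
$$\kappa\int\ell^{-\beta}h(z+\ell y)\,(\ell^2-\Delta)^s\psi(y)\,dy.$$
By (11) the integrand is dominated by $C|y|^\beta(1+|y|)^{-d-2s}$, so this converges to $\kappa\sigma(\psi)$. The functions $\ell^\nu\psi_{z,\ell}$ are bounded in $\mathcal H$ and tend to $0$ in $L^2$, hence weakly in $\mathcal H$. So the contribution of $g$ tends to $0$, which proves (12).

The support of $\sigma$ is a $k(\beta)$-determining cone. We can therefore find small balls $B_1,\dots,B_n$ as in Lemma 6, inside the unit ball and centered in $\operatorname{supp}\sigma$. Choose smooth $\psi^j\in\mathcal T$ supported in $B_j$ with $\sigma(\psi^j)\neq0$. Since $\sigma\ne0$ and its degree differs from $-d$, it is not a multiple of $\delta_0$ on the unit ball. Hence there is also a smooth $\psi^0\in\mathcal T$ with $\psi^0(0)=0$ and $\sigma(\psi^0)\ne0$.

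By (12) and Lemma 5, there are $c_1,\ell_0>0$ with the following property. If $\ell\le\ell_0$ and $r=f-I_Xf$ satisfies $\|r\|_\infty\le1$ and
$$|r|\le c_1\ell^\beta\omega_{z,\ell}\quad\text{on }\Omega,\tag{13}$$
then none of $\psi^0_{z,\ell},\dots,\psi^n_{z,\ell}$ vanishes identically on $X$.

Suppose $G^*(X)\le\tau_0\le1$, so that $|r|\le\sqrt{\tau_0}\,P_X$. If $\sqrt{\tau_0}\le c_1\ell_0^\beta$, then (13) holds for $\ell_0$. Whenever (13) holds for some $\ell\le\ell_0$, the set $X$ meets every $z+\ell B_j$. Lemma 6 then gives
$$|r|\le C\sqrt{\tau_0}\,(\ell/2)^\beta\omega_{z,\ell/2}.$$
For $\tau_0$ small, independently of $X$ and $\ell$, this is (13) for $\ell/2$. So (13) holds for all $\ell=2^{-j}\ell_0$. But $X$ is finite, so $\psi^0_{z,\ell}$ vanishes on $X$ for small $\ell$. This contradiction proves $G^*(X)>\tau_0$. The last claim follows from (4). □

*Remark 2* If $\beta\le1$ and $\beta<\nu$, nondegeneracy just means that $F$ is not a polynomial. Indeed, $(-\Delta)^sF=0$ forces $\hat F$ to be supported at the origin.

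For general $\beta\le\nu$, let $F(y)=|y'|^\beta$, where $y'$ is the projection of $y$ onto an $n$-dimensional subspace, $n\ge1$. For $y'\ne0$, the distribution $(-\Delta)^sF$ is a constant times $|y'|^{\beta-2s}$. By the formula for the Fourier transform of powers, this constant is nonzero unless $\beta$ or $2s-n-\beta$ is an even integer. Apart from these exceptions the cusp is nondegenerate.

*Example 1* Let $\Omega=[-1,1]^2$ and $K(x,y)=(1+|x-y|)e^{-|x-y|}$, so that $\nu=3/2$ and $s=5/2$. Let $f=\eta\operatorname{dist}(\cdot,\Sigma)^\beta$ with $0<\beta<2$. Here $\Sigma\subset\operatorname{int}\Omega$ is a circle, and $\eta$ is a smooth cutoff that equals $1$ near $\Sigma$ and is supported in a thin annulus. None of these targets lies in $\mathcal H$.

For $\beta>3/2$, every run attains every tolerance by Theorem 1. For $\beta\le3/2$, the centers of every run converge to $\Sigma$ by Theorem 4. In that case the error stays bounded away from zero, because $f$ is not analytic at any point of the boundary of its support.

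### 4.3 Lower bounds for the rate

**Theorem 5 (Sharpness of Theorem 1)** *Let $\gamma\in(0,1]$.*

*(a) For $\nu<\alpha<s$ there is $c>0$ with the following property. For every $M\ge1$ there is an $f$ with $\|f\|_{C^\alpha}\le1$ for which every run satisfies*
$$\min_{m\le M}\|f-f^m\|_\infty\ge cM^{-(\alpha-\nu)/d}.$$

*(b) There is $f\in C^\nu$ for which every run satisfies $\inf_m\|f-f^m\|_\infty>0$.*

*Proof.* It suffices to treat $q=1$. Choose a closed cube $Q$ and a function $\eta\in C_c^\infty(\operatorname{int}\Omega)$ equal to $1$ near $Q$. Choose them so that some closed ball $B\subset\operatorname{int}\Omega$ is disjoint from $\operatorname{supp}\eta$, and let $\Omega_0$ contain $B$ as well. For $J\in\mathbb N\cup\{\infty\}$ set
$$f=g+\eta W_J,\qquad W_J(x)=\sum_{i=0}^J2^{-i\nu}\cos(2^ie_1\cdot x),\qquad g=\Phi*\phi,$$
where $\phi$ is a smooth probability density supported in $B$. Then $\|g\|\le1$ and $\langle g,\psi\rangle=\int\phi\psi$. Until $\phi$ is chosen in Step 3, all constants are independent of $J$ and $\phi$.

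*Step 1: the gains stay large.* Let $k=\lfloor\nu\rfloor$. Take $\epsilon\in(0,1/4)$ so small that the $\epsilon$-balls around the points of $\{0,\dots,k\}^d$ satisfy the hypothesis of Lemma 6. Let $\varphi$ be a smooth probability density supported in the $\epsilon$-ball around $0$. For a constant $L\ge1$, $\ell_j=L2^{-j}$ and $z\in Q$, put
$$\Psi_{j,z}(x)=\varphi\Big(\frac{x-z}{\ell_j}\Big)\cos(2^je_1\cdot x).$$
This is a fixed multiple, depending on $L$, of some $\psi_{z,\ell_j}$ with $\psi\in\mathcal T$. Since $\hat\varphi$ decays rapidly,
$$\int\cos(2^ie_1\cdot x)\,\Psi_{j,z}(x)\,dx=\ell_j^d\Big(\tfrac12\delta_{ij}+\mathcal O\big((L2^{\max\{i,j\}-j})^{-\bar s}\big)\Big).$$
Multiply by $\kappa2^{-i\nu}(1+4^i)^s$ and sum over $i\le J$. Fix $L$ so large that, for $j\le J$, the term $\frac12\delta_{ij}$ dominates. This gives $\int W_JA\Psi_{j,z}\ge c\ell_j^{-\nu}$. For large $j$, the function $g$ contributes nothing to $\mu(\Psi_{j,z})$, and $(1-\eta)W_J$ contributes $\mathcal O(\ell_j^d)$ by (11). Hence, for a suitable $j_0$,
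$$\mu(\Psi_{j,z})\ge c\ell_j^{-\nu}\qquad(z\in Q,\ j_0\le j\le J).\tag{14}$$
Enlarge $j_0$ so that the term $\ell_j^d$ in Lemma 5 contributes at most half of this bound, and so that $k\ell_{j_0}$ is less than half the side of $Q$. Let $J\ge j_0$.

Suppose $G^*(X)\le\tau_0\le1$. We claim that, for small $\tau_0$ and $j_0\le j\le J$, the set $X$ meets the $\epsilon\ell_j$-ball around every $z\in Q$. For $j=j_0$ this follows from (14) and Lemma 5 with $\Lambda=\sqrt{\tau_0}$.

Assume the claim for some $j<J$, and let $z\in Q$. After reflecting some coordinates, the grid $z+\ell_j\{0,\dots,k\}^d$ lies in $Q$. So Lemma 6 gives
$$|f-I_Xf|\le C\sqrt{\tau_0}\,\ell_{j+1}^\nu\,\omega_{z,\ell_{j+1}}.$$
For small $\tau_0$, Lemma 5 and (14) show that $\Psi_{j+1,z}$ cannot vanish on $X$. This proves the claim for $j+1$.

The claim implies $\#X\ge c_22^{Jd}$ with a constant $c_2>0$, which is impossible for $J=\infty$. By (4), every run therefore has $G_1,\dots,G_M\ge\gamma\tau_0$ whenever $M<c_22^{Jd}$.

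*Step 2: few centers reach $B$.* Apply Theorem 2(i) with $E=\{\operatorname{dist}(\cdot,\operatorname{supp}\eta)\ge2\rho\}\supset B$, where $\rho$ is small. On $E_\rho$ we have $f=g$. So for $M<c_22^{Jd}$, at most $n_0$ of the first $M$ centers lie in $B$, with $n_0$ independent of $J$, $M$ and $\phi$.

*Step 3: the error stays large.* Take $n_0+1$ disjoint balls in $B$, with centers $z_i$ and a common radius $\ell$. Let $\phi$ give mass $1/(n_0+1)$ to each concentric ball of radius $\ell/2$. Let $\psi\in\mathcal T$ equal a constant $c_3>0$ on the ball of radius $1/2$. By (11),
$$\mu(\psi_{z_i,\ell})=\frac{c_3}{n_0+1}+\mathcal O(\ell^d).$$
For $m\le M$, one of the balls contains no point of $X_m$. If $\|f-f^m\|_\infty\le1$, Lemma 5 gives
$$\frac{c_3}{n_0+1}\le C\big(\|f-f^m\|_\infty\,\ell^{-2\nu}+\ell^d\big).$$
We fix $\ell$ small enough, and with it $\phi$. Then $\|f-f^m\|_\infty\ge c$ for all $m\le M$.

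For $J=\infty$ we have $f\in C^\nu$ and $M$ is arbitrary, which proves (b). For (a), choose the smallest $J\ge j_0$ with $c_22^{Jd}>M$. Then
$$\|f\|_{C^\alpha}\le C2^{J(\alpha-\nu)}\le CM^{(\alpha-\nu)/d}.$$
As $f\in\mathcal H$, all suprema $G^*$ are finite, so the runs are unchanged by scaling $f$. Normalizing $f$ gives (a). □

### 4.4 A converse

In the following cases the exponent $\nu$ can be recovered from the gains, with no assumption on the type of singularity.

**Theorem 6 (Inverse statement)** *Let $d=1$ or $\nu\le1$, and let $f$ satisfy (10). If $G_m\to0$ for some run, then $f\in (C^\beta)^q$ for every $\beta<\nu$.*

*Proof.* If the run stops, then $f$ agrees on $\Omega$ with an element of $\mathcal H^q$, and the claim is clear. Otherwise choose $m_0$ such that $G^*(X_m)\le1$ for $m\ge m_0$. Fix $0<\beta<\nu$ and $k=k(\beta)$, so that $k=0$ or $d=1$. Constants may now depend on the run.

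If $X$ has $k+1$ points in the closed ball $B(z,\ell)$, then $P_X\le C\ell^\beta\omega_{z,\ell}$. For $k=0$ this is Hölder continuity of the functions in $\mathcal H$. For $d=1$ it follows from Rolle's theorem by integrating $k$ times.

Let $z\in\Omega_0$, and let $Z(z,\ell)$ consist of the first $k$ centers that fall into $B(z,\ell)$, or of all of them if there are fewer. We claim
$$|\mu(\psi_{z,\ell})|\le C\ell^{\beta-2\nu}\qquad\text{if }\psi\in\mathcal T\text{ and }\psi_{z,\ell}\text{ vanishes on }Z(z,\ell).\tag{15}$$
If no further center enters the ball, apply Lemma 5 to $X_m$ with $\Lambda=\|f-f^m\|_\infty\to0$. Otherwise let $x_m$ be the next center in the ball, and put $m'=\max\{m,m_0\}$. Since $\psi_{z,\ell}$ vanishes on $X_{m-1}$,
$$\mu(\psi_{z,\ell})=\sum_{i=m}^{m'}c_i\langle N_i,\psi_{z,\ell}\rangle+\int(f-f^{m'})\,A\psi_{z,\ell}.$$
The sum is at most $(1+\|f^{m_0}\|)\|\psi_{z,\ell}\|\le C\ell^{-\nu}$. The integral is at most $C\ell^{\beta-2\nu}$, by Lemma 5 and the bound on the power function. This proves (15).

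Let $b(\ell)$ be the supremum of $\ell^{2\nu-\beta}|\mu(\psi_{z,\ell})|$ over $z\in\Omega_0$ and $\psi\in\mathcal T$. We show that $b$ is bounded on $(0,1]$. For $k=0$ this is (15).

For $k\ge1$ we have $d=1$. Let $L\ge2$ and $L\ell\le1$. Let $p$ be the polynomial of least degree that interpolates $\psi_{z,\ell}$ at those points of $Z(z,L\ell)$ that lie in $B(z,L\ell/2)$. Its degree is below $k$, and its divided differences of order $j$ are at most $C\ell^{-j}$. Multiply $p$ by a standard cutoff supported in $B(z,L\ell)$ and equal to $1$ on $B(z,L\ell/2)$, and at the remaining points of $Z(z,L\ell)$ let the product vanish. This can be arranged with uniform derivative bounds, because there are at most $k$ such points: by the pigeonhole principle some annulus of width $L\ell/(2k+2)$ between the two balls is free of them. We let the cutoff descend on that annulus, and let $p$ interpolate at all points of $Z(z,L\ell)$ inside it.

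The product $\tilde\psi$ agrees with $\psi_{z,\ell}$ on $Z(z,L\ell)$. It equals $CL^{k-1}$ times a test function at scale $L\ell$. Applying (15) at scale $L\ell$ to $\psi_{z,\ell}-\tilde\psi$ gives
$$b(\ell)\le C_L+CL^{k-1-(2\nu-\beta)}\,b(L\ell).$$
The exponent is negative, so the last factor is at most $1/2$ for large $L$. Since $b$ is bounded on $[1/L,1]$, it is bounded on $(0,1]$.

Together with (11), which handles $g$ and the points $z\notin\Omega_0$, we obtain
$$\Big|\int h\,A\psi_{z,\ell}\Big|\le C\ell^{d+\beta-2s}\qquad\forall\,z\in\mathbb R^d,\ \ell\le1,\ \psi\in\mathcal T.$$
Testing with wavelets, (3) gives $Ah\in(C^{\beta-2s})^q$. Hence $h$ agrees almost everywhere with a function in $(C^\beta)^q$. By (4), $f$ is continuous on $\Omega$, so they agree everywhere. Finally $g\in (C^\beta)^q$. □

## 5 Conclusion & Perspectives

For Matérn kernels and bounded targets whose singular set avoids the boundary, the VKOGA can fail only by collapsing onto that set. Large gains that persist cannot be caused by unstable interpolation in a regular region. This justifies the indicator suggested in [17], and it corrects its meaning: the threshold is the Hölder exponent $\nu$, and many targets outside the native space are approximated without collapse. It also says how to change the kernel. For a target in $C^\alpha$, every Matérn kernel with $\nu<\alpha$ leads to case (I).

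Several questions remain open. Our upper bounds concern the smallest and the mean square error over the first $m$ steps, and hence the algorithm with a stopping tolerance. They do not cover every single iterate. For noninteger $s$ we have not treated singular sets that reach the boundary, and we do not know whether Theorem 6 holds for $d\ge2$ and $\nu>1$. Finally, the localization argument relies on the pseudolocality of $(1-\Delta)^s$, so it does not apply to the Gaussian kernel used in the experiments of [17].
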